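# How much better off can forgetful sellers be? Tight bounds on the value of withholding information in an ultimatum price-setting game

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cotton's (2005) posted-price game, myopic sellers face buyers with one unknown valuation, and take the past transactions they are shown at face value. We ask how much a firm can gain by hiding transactions from them. The firm designs a fixed number $k\ge2$ of seller types for $T$ periods and at least $T$ equally spaced prices. Its loss is the worst-case expected shortfall in revenue relative to knowing the valuation.

When expected utilities are single-peaked in price, the least loss under perfect memory is $\Theta(T^{1/(k+1)})$. It remains polynomial if sellers see only recent periods, or recall each period with a constant probability. If the firm may select records in light of past outcomes, the least loss is $\Theta(\log T\log\log T)$, and two types attain it. The gain depends on the class of sellers. With log-concave utilities and priors, no rule improves on the order $T^{1/(k+1)}$, while two unrestricted types achieve $O(\log\log T)$ with perfect memory.

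*JEL classification: C73, D83. Keywords: posted prices, limited memory, selective disclosure, regret.*

## 1 Introduction

A firm that does not know what its customers will pay can find out only by risking some sales. Even an optimizing seller may stop experimenting before she learns the truth (Rothschild 1974; Aghion et al. 1991). A patient one, however, need not lose much. Kleinberg and Leighton (2003) show that when all buyers share one valuation, the least revenue that must be sacrificed over $T$ periods is of order $\log\log T$. The problem is harder when prices are set by sales agents who care only about the current sale.

Cotton (2005) studies such agents and argues that their firm may do better if they forget. He considers agents who see only the last $m$ transactions, and agents who see each past transaction with probability $\rho$. He also remarks, in his footnote 16, that a firm choosing information transaction by transaction could do better still. His results compare long-run prices. They do not bound the size of the gain or the sales lost in obtaining it.

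A later literature studies how withholding information makes myopic agents explore. Kremer, Mansour and Perry (2014) use recommendations. Immorlica et al. (2020), whose approach is closest to ours, show agents subsets of the history and recover the regret rates of a planner in stochastic bandits. Banihashem et al. (2023) quantify the failure of full disclosure in that setting. Those papers do not treat Cotton's game, in which a rejection is conclusive and the task is to search a long ordered list of prices.

We let the firm design $k\ge2$ seller types, for instance through their compensation, and determine the least worst-case loss it can achieve on a grid of at least $T$ prices.

| Permitted seller types | Perfect memory | Best information rule |
|---|---|---|
| Log-concave utility and prior | $\Theta(T^{1/(k+1)})$ | $\Theta(T^{1/(k+1)})$ |
| Single-peaked expected utility | $\Theta(T^{1/(k+1)})$ | $\Theta(\log T\log\log T)$ |
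| Unrestricted | $O(\log\log T)$ | $O(\log\log T)$ |

The middle row is the main result. Over a long horizon, two single-peaked types who are shown selected records outperform any fixed number of single-peaked types who see everything. Yet no information rule gives such sellers the planner's rate, or even the $\log T$ loss of ordinary bisection. The optimal rule responds to past outcomes, and it relies on Cotton's assumption that sellers draw no inference from what is missing. Under his two memory limits, with any $m$ or constant $\rho$, the loss stays polynomial.

The perfect-memory bound comes from recognizing the game as an instance of the egg-dropping puzzle (see Konhauser, Velleman and Wagon 1996). The two $\log T\log\log T$ bounds treat sellers as monotone maps on the price grid. The arcs of a monotone map cannot nest, which is the defining property of a queue layout (Heath and Rosenberg 1992). Simulating many queues by two, at logarithmic cost, is an idea found in Dujmović and Wood (2005). To our knowledge, the adaptive search problem that arises here, and its tight bound, are new.

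Section 2 sets out the model. Section 3 states the results and explains them, and Section 4 concludes. Proofs follow the references.

## 2 Model

There are $T$ periods, and the feasible prices are $D=\{1/r,2/r,\dots,1\}$, where $r\ge T$. All buyers have the same valuation $V\in D$ and accept exactly the prices $p\le V$.

A seller *type* consists of a full-support prior on $D$ and a utility of selling that is positive and strictly increasing in price. Not selling gives utility zero. A *class* consists of at most $k$ types and the probabilities with which they are drawn. Draws are independent across periods.

The period-$t$ seller observes a subset $K_t$ of the past records, each consisting of a price and the buyer's response. As in Cotton (2005), she restricts her prior to the valuations consistent with $K_t$, and announces a price $p_t$ that maximizes her current expected utility. We break ties toward the lower price. No ties arise in our constructions.

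An *information rule* selects $K_t$. It may use the past records, the types drawn so far and its own randomization, but it has no other access to $V$. The class and the rule may depend on $T$ and $r$.

**Definition 1** *The **loss at $V$** is $E\sum_{t=1}^T\left(V-p_t\mathbf 1\{p_t\le V\}\right)$. The **loss** of a class and a rule is the maximum of this quantity over $V\in D$.*

Throughout, $k\ge2$ is fixed and $T$ is sufficiently large. Implied constants depend only on $k$.

It is convenient to count prices from the top. *Rank* $x\in\{1,\dots,r\}$ denotes the price $(r+1-x)/r$, and $v$ denotes the rank of $V$. Thus $x$ is rejected exactly when $x<v$.

Let $b$ be the largest rank the seller sees rejected, or $0$ if there is none. Let $a$ be the smallest rank she sees accepted, or $r$ if there is none. Write $u(x)$ for her utility, which decreases in $x$, and $w(x)$ for her prior probability that $v=x$. Put $W(x)=w(1)+\dots+w(x)$, with $W(0)=0$. She maximizes

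$$\varphi_b(x)=u(x)\,[W(x)-W(b)]\qquad\text{over } b<x\le a. \tag{1}$$

## 3 Analysis

We first describe which pricing behavior a type can exhibit. We then consider perfect memory, Cotton's memory limits and general information rules, and finally vary the restriction on types.

### 3.1 Proposal Maps

**Definition 2** *A type is **single-peaked** if, for each $b$, the function $\varphi_b$ is weakly increasing and then weakly decreasing on $\{b+1,\dots,r\}$. Its **proposal** $g(b)$ is the largest maximizer. A type is **log-concave** if $u$ and $w$ are log-concave sequences.*

Risk-neutral and risk-averse sellers with a uniform prior are log-concave. This includes the sellers in Cotton's numerical example.

**Lemma 3** *For a single-peaked type, $g$ is nondecreasing, $g(b)>b$, and the announced rank is $\min\{a,g(b)\}$. A log-concave type is single-peaked and satisfies $g(b)\le b+g(0)$.*

Three consequences hold for single-peaked classes under every rule. An announcement is rejected exactly when the proposal is less than $v$, in which case the two coincide. Every announced rank has been proposed, either currently or earlier. The *best sale*, meaning the one at the highest price, occurs at the smallest proposal that is at least $v$.

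Conversely, the firm has considerable freedom in designing types.

**Lemma 4** *(i) Every nondecreasing $g:\{0,\dots,r-1\}\to\{1,\dots,r\}$ with $g(b)>b$ is the proposal map of a single-peaked type. Either its prior or its utility may be prescribed arbitrarily.*

*(ii) Let $\kappa(x)\in\{0,\dots,x-1\}$ for each rank $x$. For any utility, there is a prior under which the seller announces the largest $x\le a$ with $\kappa(x)\le b$.*

### 3.2 Perfect Memory

**Proposition 5** *Under perfect memory, every single-peaked class has loss $\Omega(T^{1/(k+1)})$. Some log-concave class with a common uniform prior has loss $O(T^{1/(k+1)})$.*

Suppose that a seller tries a new price and makes a sale. Later rejections can only lower the price her type would like to charge, and that price is already known to be acceptable. Her type therefore never experiments again. The firm can afford only $k$ successful experiments, just as the puzzle's experimenter can afford only $k$ broken eggs.

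### 3.3 Recent and Random Observations

Forgetting a rejection makes a type willing to experiment again. Cotton's memory limits do not exploit this efficiently.

**Proposition 6** *Consider any single-peaked class.*

*(i) If sellers observe the last $m$ periods, the loss is $\Omega(T^{1/(k+2)})$.*

*(ii) If each seller independently observes each past period with constant probability $\rho$, the loss is $\Omega(T^{1/(2k)})$.*

*These bounds are uniform in $m\ge1$ and $\rho\in(0,1)$, which may depend on $T$ and $r$.*

Under the first rule, forgetting restarts the search from the top. Under the second, outcomes at low prices affect when high prices are revisited, but not the sequence of rejections among those high prices. Neither rule lets the firm use what it has learned to plan a new descent.

### 3.4 Selected Observations

**Proposition 7** *There are two equally likely single-peaked types, and a rule showing each seller at most two records, with loss $O(\log T\log\log T)$. The rule need not observe types. The types can be given any prescribed common prior, or alternatively any prescribed common utility.*

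The firm uses a rejected price as an instruction to the next seller. We label prices by the states of a small machine, so that the two types carry out its two moves. Showing an old rejection returns the machine to an earlier state, which makes bisection possible. Bisection requires about $\log T$ different step sizes, and selecting among them costs about $\log\log T$ moves per test.

This overhead cannot be avoided.

**Proposition 8** *Every single-peaked class has loss $\Omega(\log T\log\log T)$ under every information rule.*

A successful search typically announces prices at about $\log T$ different scales of distance from $V$. Suppose that two of them descend from a common rejection through short chains of sellers. The interval between them then belongs to one of a few families, none of which contains nested intervals. We show that each such family serves at most four scales on average. A positive fraction of the scales must therefore have their own chains, each consisting of order $\log\log T$ rejections.

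The lower bounds in Propositions 5, 6 and 8 also hold for the average loss when $V$ is uniform on $D$. The separation therefore persists when the sellers' common prior is uniform and correct.

### 3.5 Other Classes of Sellers

**Proposition 9** *Every log-concave class has loss $\Omega(T^{1/(k+1)})$ under every information rule.*

Cotton presents information limits as an alternative to compensation schemes. For single-peaked sellers with a uniform prior, our results make them complements. Tailored utilities with perfect memory cannot beat the order $T^{1/(k+1)}$, and neither can tailored disclosure with log-concave utilities. Together the two instruments achieve $\log T\log\log T$.

The lower bounds do require single-peakedness.

**Proposition 10** *For any common utility, there are two priors such that the two resulting types, drawn with equal probability, have loss $O(\log\log T)$ under perfect memory.*

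These sellers have many local peaks. One favors odd multiples of a step size and the other favors even multiples, so each is willing to raise the other's price. Between them they carry out a version of the search of Kleinberg and Leighton (2003).

## 4 Concluding Remarks

With a fixed number of single-peaked types, withholding records reduces the best attainable loss from a power of $T$ to order $\log T\log\log T$, and no further.

We do not know whether the exponents in Proposition 6 are tight, or whether those two rules can improve on the exponent $1/(k+1)$ at all. We also leave open whether single-peaked sellers can achieve polylogarithmic loss under a rule that ignores past outcomes, as the rules of Immorlica et al. (2020) do. Finally, our results do not cover sellers who reason about why a record was shown to them.

## 5 Proofs

Write $g_i$ for the proposal map of type $i$, and set $g_i(r)=r$ so that the maps can be composed. Each period loses between $0$ and $1$. A sale at rank $x$ loses $(x-v)/r$, and a rejection loses at least $1/2$ when $v\le\lceil r/2\rceil$.

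**Proof of Lemma 3.** By definition $g(b)>b$. Since $\varphi_b$ weakly increases up to $g(b)$, its largest maximizer on $(b,a]$ is $\min\{a,g(b)\}$.

Monotonicity follows from the standard increasing-differences argument. If $b<b'$ and $x=g(b)>y=g(b')$, then

$$\varphi_{b'}(x)-\varphi_{b'}(y)=\varphi_b(x)-\varphi_b(y)+[u(y)-u(x)][W(b')-W(b)]>0,$$

which contradicts the optimality of $y$.

For a log-concave type, consider

$$\frac{\varphi_b(x+1)}{\varphi_b(x)}=\frac{u(x+1)}{u(x)}\left[1+\left(\sum_{j=1}^{x-b}\frac{w(x+1-j)}{w(x+1)}\right)^{-1}\right].$$

The first factor is nonincreasing in $x$, and each summand is nondecreasing in $x$. The ratio is therefore nonincreasing in $x$, which gives single-peakedness. It is also nonincreasing when $x$ and $b$ rise together.

Let $s=g(0)$. If $b+s\ge r$, the last claim is trivial. Otherwise the ratio is below one at $(0,s)$, and hence at $(b,b+s)$. So $g(b)\le b+s$. ∎

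**Proof of Lemma 4.** In part (i), put $\kappa(x)=\min\{b:g(b)\ge x\}$, which is less than $x$. In both parts, set $W(-1)=-1$ and define

$$s_x=\tfrac12\,[W(\kappa(x)-1)+W(\kappa(x))],\qquad \psi_x(y)=u(y)[W(y)-s_x].$$

For strictly increasing $W$, the difference $W(b)-s_x$ is positive if $b\ge\kappa(x)$ and negative otherwise. In particular, $s_x<W(x-1)$. We also have

$$\varphi_b(x)-\varphi_b(y)=\psi_x(x)-\psi_x(y)+[u(y)-u(x)][W(b)-s_x]. \tag{2}$$

(i) Impose $\psi_x(x)=\psi_x(x-1)$ for $x=2,\dots,r$. Given $W$ and $u(1)=1$, this recursively defines a positive, strictly decreasing $u$. Given $u$ and $W(1)=1$, it defines a strictly increasing $W$, because $s_x$ involves only earlier values. Dividing $W$ by $W(r)$ then gives a prior without changing any choice.

By (2), for $x\ge b+2$ the difference $\varphi_b(x)-\varphi_b(x-1)$ is positive if $x\le g(b)$ and negative otherwise. Hence the type is single-peaked with proposal map $g$.

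(ii) Given $u$ and $W(1)=1$, impose $\psi_x(x)=\max_{1\le y<x}\psi_x(y)$. Again $W$ is strictly increasing and can be normalized.

Let $x>b$. If $\kappa(x)\le b$, then (2) shows that $x$ is strictly better than every smaller rank. If $\kappa(x)>b$, the $y$ attaining the maximum satisfies $\varphi_b(y)>\varphi_b(x)>0$. Then $b<y<x$, so $x$ is not optimal. The unique optimum is therefore the rank stated. ∎

The next lemma turns a count of possible sale prices into a lower bound.

**Lemma 11** *Suppose that the plays for all $v$ are defined on one probability space, together with a random set $\Sigma$ of at most $Q\le r/4$ ranks that is the same for all $v$. Suppose that in any play with fewer than $N$ rejections, the best sale, if there is one, lies in $\Sigma$. Then the average loss over $v\le\lceil r/2\rceil$ is at least $\min\{N/4,\;T/(16Q)\}$.*

**Proof.** Let $\Delta=\lfloor r/(4Q)\rfloor\ge r/(8Q)$. In every realization, $\Sigma$ meets $[v,v+\Delta)$ for at most $Q\Delta\le r/4$ values of $v$. It therefore misses this interval for at least half of the values $v\le\lceil r/2\rceil$. For each of these, either $N$ rejections occur or every period loses at least $\Delta/r$. ∎

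**Proof of Proposition 5.** *Lower bound.* Fix the sequence of types. Call an announcement an *experiment* if its rank is less than $a$. Other announcements are certainly accepted.

After an accepted experiment by type $i$, we have $g_i(b)=a$. From then on $b$ cannot fall and $a$ cannot rise, so $g_i(b)\ge a$ and type $i$ never experiments again.

The string of outcomes of earlier experiments determines the rank of the next experiment. In a play with fewer than $N$ rejections, an accepted experiment follows a string with fewer than $N$ rejections and fewer than $k$ acceptances. Every sale is at the rank of an accepted experiment or at rank $r$. All sales in such plays thus lie in a set $\Sigma$, determined by the type sequence, with

$$|\Sigma|\le1+\sum_{i=0}^{N-1}\sum_{j=0}^{k-1}\binom{i+j}{j}=\binom{N+k}{k}\le(N+1)^k. \tag{3}$$

Apply Lemma 11 with $N=\lceil T^{1/(k+1)}\rceil$. Its condition $Q\le r/4$ holds because $Q=o(T)$.

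*Upper bound.* Let $M=\lceil T^{1/(k+1)}\rceil$, $\Delta=\lceil r/M^k\rceil$ and $s_i=\Delta M^{i-1}$, so that $s_{k+1}\ge r$. Take $k$ equally likely types with uniform priors and utilities

$$u_i(x)=\left(\frac{2s_i-1}{2s_i+1}\right)^x.$$

These types are log-concave. Comparing consecutive ranks in (1) gives $g_i(b)=\min\{r,b+s_i\}$.

The quantity $v-b$ never rises. While $s_i<v-b\le s_{i+1}$, each draw of type $i$ lowers it by $s_i$, so this stage lasts at most $kM$ periods in expectation. Once $v-b\le\Delta$, there are no more rejections. After the next draw of type 1, each period loses at most $(\Delta-1)/r\le M^{-k}$. The loss is at most $k^2M+k+TM^{-k}=O(M)$. ∎

**Proof of Proposition 6.** (i) A new rejection has a larger rank than every rejection then visible. Hence $b$ is the latest rejection if that is at most $m$ periods old, and is $0$ otherwise.

Start a *cycle* in period 1 and whenever $b$ falls back to $0$. Give each cycle its own independent sequence of types, shared across valuations. The proposals within a cycle are an initial segment of those in the perfect-memory game with that sequence.

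Each completed cycle contains a rejection. So if there are fewer than $N$ rejections, the smallest proposal that is at least $v$ occurs in one of the first $N$ cycles. It is also the best sale so far in the corresponding perfect-memory game, and therefore lies in that game's set (3). Lemma 11 applies with $Q=N(N+1)^k$. Take $N=\lceil T^{1/(k+2)}\rceil$.

(ii) *Coupling.* When $v=y$, the list of rejected ranks, with repetitions, evolves as follows. Each entry is observed with probability $\rho$, and $b$ is the largest observed entry, or $0$. A type $i$ is drawn, and $g_i(b)$ is appended if it is less than $y$. Call this the $y$-process, and run it forever.

Given the $(y+1)$-process, discard the periods in which an entry equal to $y$ is observed. Nothing is appended in those periods. Also delete all entries equal to $y$. Given the past, whether a period is discarded is independent of its type and of which smaller entries are observed. What remains is therefore a $y$-process. If only finitely many periods remain, continue it with fresh randomness.

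Starting from $y=r$ and descending, we obtain a coupling of all the processes. Let $P_y$ consist of $0$ and the first $N$ entries of the $y$-list, or all its entries if there are fewer. With $n=N+1$, these sets satisfy:

- (a) $|P_y|\le n$ and $P_y\subset[0,y)$.
- (b) Each element of $P_y$ is reached from $0$ by a chain of at most $N$ proposals that stays in $P_y$.
- (c) $P_z\cap[0,y)\subset P_y$ whenever $z\ge y$.

Let $U=\bigcup_yP_y$. In a play with fewer than $N$ rejections, all proposals lie in $\Sigma=\bigcup_ig_i(U)$. It remains to bound $|U|$.

*Counting.* Call type $i$ *blocked* in an open interval $I=(s,t)$, with integers $0\le s<t\le r$, if $g_i(x)\ge t$ for all ranks $x\in I$. Let $M_j$ be the maximum of $|U\cap I|$ over intervals with at most $j$ unblocked types.

By (b) and (c), a chain leading to an element of $U\cap I$ enters $I$ at a point of $\bigcup_ig_i(P_{s+1})$. There are at most $kn$ such entry points. After entering, the chain uses only unblocked types. Thus $M_1\le kn^2$.

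If several types are unblocked, let $G$ be the pointwise maximum of their maps. Each element of $U\cap I$ lies in $[e,G^N(e)]$ for some entry point $e$. This range consists of at most $n$ iterates of $e$, together with at most $N$ open intervals of the form $(x,G(x))$. In the intersection of such an interval with $I$, the types blocked in $I$ remain blocked. By monotonicity, the type attaining $G(x)$ is blocked there too. Hence

$$M_j\le kn^2(1+M_{j-1}),\qquad\text{so}\qquad M_j=O(n^{2j}).$$

Finally, use the same decomposition with all $k$ maps and the single starting point $0$. It gives $|U|\le n(1+M_{k-1})=O(n^{2k-1})$. Apply Lemma 11 with $N=\lceil T^{1/(2k)}\rceil$. ∎

**Proof of Proposition 7.** Let $\Lambda=\lceil\log_2T\rceil$.

*The machine.* A *state* is a triple $(j,c,y)$. The *layer* $j$ is a nonnegative integer, the *register* $c$ lies in $\{0,\dots,\Lambda\}$, and $y\in[0,1)$ is a multiple of $2^{-\lfloor j/20\rfloor}$. Order states lexicographically.

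Move 0 raises $j$ by one and changes nothing else. Move 1 raises $j$ by one and executes one of the instructions

$$c\mapsto c+1,\qquad c\mapsto c-1,\qquad c\mapsto2c,\qquad c\mapsto c/2,\qquad y\mapsto y+2^{-c},$$

according as the old $j$ is $0,1,2,3$ or $4$ modulo 5. It is defined only when the result is a state. Each move preserves order on its domain and sends a state to a larger one.

A *round* is five consecutive moves. In a round we can execute any one legal instruction, or idle. Two rounds *write* the next binary digit of $y$: first increment $c$, and then either add $2^{-c}$ or idle.

List the states reachable from $(0,0,0)$ as $z_0<z_1<\cdots$. By idling to layer $20\Lambda$ and then writing $\Lambda$ digits, we reach at least $T$ states in layer $30\Lambda$. So $z_0,\dots,z_T$ all have layer at most $30\Lambda$.

*The sellers.* Let $x_h=\lceil hr/T\rceil$ for $0\le h\le T$. These numbers strictly increase from $0$ to $r$. Assign rank $x_{\min\{h,T\}}$ to the state $z_h$.

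For $h<T$ and $i\in\{0,1\}$, put $\gamma_i(h)=\min\{h',T\}$ if move $i$ sends $z_h$ to $z_{h'}$. Where the move is undefined, let $\gamma_i(h)$ be the maximum of $h+1$ and all earlier values of $\gamma_i$. Then $\gamma_i$ is nondecreasing and $\gamma_i(h)>h$. Define

$$g_i(b)=x_{\gamma_i(h)}\qquad\text{for }x_h\le b<x_{h+1}.$$

Lemma 4(i) supplies two types with these proposal maps, and with the prescribed prior or utility.

*Running the machine.* Let $h^*$ satisfy $x_{h^*}<v\le x_{h^*+1}$, and write $z^*=z_{h^*}=(j^*,c^*,y^*)$. The price of a reachable state $z\ne z_0$ is rejected exactly when $z\le z^*$.

Initially only $z_0$ has been *visited*. The firm can make a legal move from any visited state $z$, and learn whether the new state is at most $z^*$, as follows.

- If $z\le z^*$, it shows only the rejection of $z$, or nothing when $z=z_0$, until the price of the new state is announced. This takes at most two periods in expectation.
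- If $z>z^*$, the new state also exceeds $z^*$. The firm marks it as visited without using any period.

Once $z^*$ is known, the firm visits $z_{h^*}$ and $z_{h^*+1}$ along paths from $z_0$. All intermediate states are at most $z^*$, so the corresponding prices are actually announced. It then shows these two records forever, omitting the first if $h^*=0$. Since $g_i(x_{h^*})\ge x_{h^*+1}$, both types announce $x_{h^*+1}$. Each such period loses at most $(x_{h^*+1}-x_{h^*}-1)/r<1/T$.

It therefore suffices to identify $z^*$ in $O(\Lambda\log\Lambda)$ moves. Any reachable state of layer at most $30\Lambda$ can be visited from $z_0$ in at most $30\Lambda$ moves. Call this a *probe*.

*Step 1: the layer and register.* Group these states by $(j,c)$. There are $O(\Lambda^2)$ groups, each consecutive in the order. Bisection over their first elements finds $(j^*,c^*)$ in $O(\log\Lambda)$ probes.

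*Step 2: most digits of $y^*$.* Put

$$\tau=4\lceil\log_2(\Lambda+1)\rceil+2,\qquad R=\lfloor j^*/20\rfloor-\tau,\qquad E=\min\{\Lambda,R\}.$$

Skip this step if $R\le0$. The register can be changed from any value to any other in at most $\tau-2$ rounds. Reduce it to zero by decrementing and halving, and then build the new value by doubling and incrementing.

Let $y^*_i$ be $y^*$ truncated to $i$ binary digits. For $i\ge0$ and $n\ge1$ with $i+n\le E$, put

$$S(i,n)=(20R-10n,\;i,\;y_i^*).$$

We define a procedure that starts from a visited state $S(i,n)$ and finds digits $i+1,\dots,i+n$ of $y^*$.

If $n=1$, idle to layer $20R$, write the digit 1, change the register to $c^*$, and idle to layer $j^*$. This is legal because $i+1\le E$ and $20R+5\tau\le j^*$. It takes at most $20\tau+30$ moves. The state reached is $(j^*,c^*,y^*_i+2^{-i-1})$, which is at most $z^*$ exactly when digit $i+1$ of $y^*$ is 1.

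If $n\ge2$, let $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, and proceed in two parts.

1. Idle for $10n_2$ moves from $S(i,n)$ to $S(i,n_1)$, and find the next $n_1$ digits recursively.
2. Return to $S(i,n)$ and write those digits in $10n_1$ moves. This reaches $S(i+n_1,n_2)$. Find the remaining $n_2$ digits recursively.

The writing is legal because $i+n_1\le\Lambda$ and every layer $j$ involved satisfies

$$\lfloor j/20\rfloor\ge\lfloor R-n/2\rfloor=R-n_2\ge i+n_1.$$

A call with $n\ge2$ uses $10n$ moves outside its recursive calls. We reach $S(0,E)$ by idling, and then find the first $E$ digits in at most

$$10E\lceil\log_2E\rceil+E(20\tau+30)=O(\Lambda\log\Lambda)$$

further moves.

*Step 3: the remaining digits.* Since $z^*$ is reachable, $y^*$ has at most $\min\{\Lambda,R+\tau\}$ binary digits. At most $\tau$ of them remain unknown. Bisection among the at most $2^\tau$ reachable candidates takes at most $\tau=O(\log\Lambda)$ probes.

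Each step uses $O(\Lambda\log\Lambda)$ moves, as required. ∎

**Proof of Proposition 8.** Fix the sequence of types and the rule's randomization, so that play is a function of $v$. Let $M$ be the largest power of 4 not exceeding $r/2$, so that $M>r/8$. Draw $v$ uniformly from $\{1,\dots,M\}$. It suffices to bound the average loss for every such fixing.

Let $L=\lfloor\log_4\sqrt T\rfloor$. For $0\le j\le L$, divide $\{1,\dots,M\}$ into $4^j$ equal intervals, called the *blocks* of level $j$. A block of level less than $L$ has four *children* at the next level.

A rank outside a block $J$ receives the same response from every $v\in J$. These valuations therefore generate identical play until a rank in $J$ is first announced. If that happens within $T$ periods, call this rank $q_J$. Neither its existence nor its value depends on the choice of $v\in J$.

*Many scales are tested.* Suppose that at some level $j<L$, at least half the blocks have no $q_J$. For $v$ in the first half of such a block, every period loses at least $|J|/(2r)\ge1/(4\sqrt T)$. The average loss is then at least $\sqrt T/16$, which suffices. So assume that at each level $j<L$, at least half the blocks have a $q_J$.

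Let $J_j$ be the level-$j$ block containing $v$. Call $j<L$ *good* if $q_{J_j}$ exists and a whole child of $J_j$ lies between the child containing $q_{J_j}$ and the child containing $v$. Wherever $q_{J_j}$ lies, at least one of the four children is separated from it in this way. Each level is therefore good with probability at least $1/8$.

*Short chains serve few scales.* Put

$$h=\left\lfloor\frac{\log L}{4\log(k+1)}\right\rfloor.$$

A *label* is a pair $(G,G')$ of compositions of at most $h$ proposal maps each, with the identity allowed. There are at most $(k+1)^{2h}\le\sqrt L$ labels.

The *intervals of a label* are the closed intervals with endpoints $G(z)$ and $G'(z)$, for $0\le z\le r$. Their left and right endpoints are both nondecreasing in $z$. Hence no interval of a label lies in the interior of another interval of that label.

Say that a label *spans* a block $J$ of level less than $L$ if one of its intervals lies in $J$ and has a whole child of $J$ in its interior. That child contains no interval of the label, and thus contains no block spanned by the label.

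Fix a label, and choose one such child for each block it spans. The chosen children are pairwise disjoint. Indeed, two distinct blocks that intersect are nested, and the larger then contains the parent of the smaller, which is impossible here. It follows that the spanned blocks have total size at most $4M$. So the label spans at most four of $J_0,\dots,J_{L-1}$ in expectation.

Call a good level $j$ *clean* if no label spans $J_j$. The expected number of clean levels is at least $L/8-4\sqrt L$.

*Clean levels need separate rejections.* Fix $v$. Every announced rank equals $g_i(b)$ for some type $i$ and some smaller $b$ that is either $0$ or a rejected rank. Choose one such $b$ as its *parent*. For a clean level $j$, let $A_j$ consist of $q_{J_j}$ and its first $h$ ancestors, stopping if $0$ is reached.

Suppose that $j<j'$ are clean and that $z\in A_j\cap A_{j'}$. Then $q_{J_j}=G(z)$ and $q_{J_{j'}}=G'(z)$ for some label $(G,G')$. Both ranks lie in $J_j$, and the second lies in the child containing $v$. Because $j$ is good, this label spans $J_j$, a contradiction.

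The sets $A_j$ are therefore disjoint. At most one contains $0$, and each of the others contains $h$ distinct rejected ranks. Since a rejection loses at least $1/2$, the average loss is at least

$$\frac h2\left(\frac L8-4\sqrt L-1\right)=\Omega(\log T\log\log T).\qquad∎$$

**Proof of Proposition 9.** Let $N=\lceil T^{1/(k+1)}\rceil$ and $\Delta=\lfloor r/(2(N+1)^k)\rfloor\ge1$. Put $h_{-1}=0$ and $h_j=\Delta(N+1)^j$ for $0\le j\le k$. One of the $k+1$ intervals $(h_{j-1},h_j]$ contains none of the numbers $g_i(0)$. For this $j$, take $v=h_j-\Delta+1\le r/2$.

A type with $g_i(0)>h_j$ always proposes a rank of at least $v+\Delta$. Other types can exist only if $j\ge1$, and by Lemma 3 they propose at most $b+h_{j-1}$. By induction, after $n$ rejections every rejected rank is at most $nh_{j-1}$. While $n<N$, these other types therefore propose at most

$$Nh_{j-1}=h_j-h_{j-1}<v,$$

and are rejected.

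Every sale before the $N$th rejection thus has rank at least $v+\Delta$. On every path the loss is at least $\min\{N/2,\;T\Delta/r\}=\Omega(T^{1/(k+1)})$. ∎

**Proof of Proposition 10.** Let $\ell=\lceil\log_3r\rceil$ and $d_j=3^{\max\{0,\,\ell+1-2^j\}}$. Let $J$ be the first index with $d_J\le r/T$. Then $d_0\ge r$ and $J=O(\log\log T)$. For $1\le j\le J$, we have

$$d_j\mid d_{j-1},\qquad d_j\le d_{j-1}/3,\qquad d_{j-1}^2/d_j\le9r. \tag{4}$$

For $\sigma\in\{0,1\}$, call $x>b$ a *stop* for type $\sigma$ if either of the following holds:

- $x-b\le d_J$;
- $d_j<x-b\le d_{j-1}$ for some $1\le j\le J$, and $x$ is a multiple of $d_j$ with parity $\sigma$.

A stop remains a stop as $b$ rises toward $x$, and $b+1$ is always a stop. Let $\kappa(x)$ be the least $b$ at which $x$ is a stop. Lemma 4(ii) gives a prior under which type $\sigma$ announces its largest stop $x\le a$.

Under perfect memory, $a-b$ never rises. Let *phase* $j$ consist of the periods with $d_j<a-b\le d_{j-1}$. We show that each phase has expected loss $O(1)$.

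*Rejections.* Since $d_j$ is odd, $(a-2d_j,a]$ contains a multiple of $d_j$ of each parity. That multiple is either at most $b$ or a stop for the corresponding type. Every announcement therefore exceeds $a-2d_j$, and after the first rejection of the phase we have $a-b<2d_j$.

Every announcement is also at least $b+d_j/3$. For $j=J$, this holds because $b+d_J$ is a stop. For $j<J$, the interval $(b+d_j-2d_{j+1},\,b+d_j]$ contains a multiple of $d_{j+1}$ of each parity, and this is a stop for the corresponding type. Each rejection thus lowers $a-b$ by at least $d_j/3$, so the phase contains at most four rejections.

*Sales.* Call an announcement below $a$ an experiment. An accepted experiment either ends the phase or is a multiple of $d_j$, so there are at most $d_{j-1}/d_j+1$ of them. The type whose parity differs from that of $a$ always experiments. The expected length of the phase is therefore at most $2(d_{j-1}/d_j+5)$. Each sale loses at most $\min\{1,d_{j-1}/r\}$. By (4), the expected loss in the phase is $O(1)$.

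After the last phase, $a-b\le d_J$. Both types then announce $a$, and each period loses at most $d_J/r\le1/T$. The total loss is $O(J+1)=O(\log\log T)$. ∎
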